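\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UD}{\mathbb{D}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The Cost of Similarity Equivariance in Approximating Matrix Functions with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Similarity Equivariance for Matrix Functions}
\institute{}
\maketitle

\begin{abstract}
Matrix functions commute with similarity transformations, so it is natural to
build this symmetry into a neural surrogate. We determine what this costs for
networks that form matrix features from $I$ and $A$ by linear combinations and
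matrix products, with scalar coefficients that may depend on $A$ free of charge.
The input is a real $n\times n$ matrix with i.i.d.\ centered entries of variance
$1/n$, Gaussian or with any light-tailed density of bounded variation.
We prove that, with probability tending to one, a network with $m$ products and
depth $D$ cannot approximate the matrix sign, logarithm or inverse to Frobenius
error $0.77\sqrt n$ unless $m^2D\ge cn$. A matching construction shows that the
optimal number of products is $\Theta(n^{1/3})$. If transposition is allowed, which breaks the
symmetry, then $O(\log^2 n)$ products suffice, and $O(\log n)$ for the inverse.
The lower bound extends, at error $c_f\sqrt n$, to every bounded and almost
everywhere continuous $f$ that does not agree almost everywhere with a
holomorphic function on the unit disc. The exponential, sine and cosine need only
$O(\sqrt{\log n})$ products.
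\end{abstract}

\section{Introduction}
\label{sec:introduction}

The exponential, the logarithm and the sign of a matrix are basic tools in
differential equations and control theory~\cite{higham}. All matrix functions
share one symmetry: $f(SAS^{-1})=Sf(A)S^{-1}$ for every invertible $S$.
Following Charton's work on linear algebra with transformers~\cite{charton},
Padmanabhan and Brugiapaglia~\cite{pb} studied neural surrogates for five matrix
functions. They bounded the size of ReLU networks for the exponential and trained
several architectures on matrices with clipped Gaussian entries. Accuracy fell
quickly with the dimension, and they asked how to reach larger matrices.

The usual remedy is to make every layer respect the symmetry of the target, as
in~\cite{lie} for similarity transformations. By invariant theory~\cite{procesi},
a polynomial layer on matrix features then consists of matrix products and linear
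combinations with invariant coefficients. Such networks are also the
multiplication schemes of numerical linear algebra~\cite{ps,jfr}. The ReLU
constructions for the exponential~\cite{pb} and for the inverse near the
identity~\cite{kprs,romera} approximate polynomials in $A$, and so emulate networks
of this kind. Can these networks approximate functions of large matrices
efficiently?

For a given $A$, the matrix $f(A)$ is a polynomial in $A$ of degree less than $n$.
Hence $O(\sqrt n)$ products suffice, by Paterson and Stockmeyer~\cite{ps}, and no
degree argument can give a lower bound above $\lceil\log_2 n\rceil$. The
square-root lower bound of~\cite{ps} concerns exact evaluation of a generic
polynomial. It does not apply here, since the network may use any polynomial, of
any degree, that is accurate at the one matrix $A$. We know of no earlier result
that narrows this gap. We close it for the sign, the logarithm and the inverse of a
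random matrix, and find that the symmetry is an obstacle.

Two earlier results are close in spirit. Lawrence and Harris~\cite{lh} found an
$SL(2,\R)$-equivariant function that equivariant polynomials cannot approximate.
In root finding, generally convergent rational iterations do not exist in degree
four or more~\cite{mcmullen}, but they do exist if complex conjugation is
allowed~\cite{shubsmale}. Transposition plays the role of conjugation below, and
the separation is quantitative.

\vspace{0.15cm}
\noindent\textbf{Summary of Contributions.}
We consider the networks of Definition~\ref{def:network}, with $m$ products and
depth $D$, and the random matrices of Definition~\ref{def:random}, which include
Gaussian matrices. All statements hold with probability tending to one.

First, we prove that the sign, the logarithm and the inverse require
$m^2D\ge cn$, even at absolute Frobenius error $0.77\sqrt n$ and however the
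coefficients depend on $A$ (Theorem~\ref{thm:lower}). The cause is the failure of
holomorphy in the unit disc. Second, we attain this trade-off up to a constant
factor for $C\log^2n\le D\le n^{1/3}$, with coefficients that depend on the spectrum
(Theorem~\ref{thm:upper}). The optimal number of products is therefore
$\Theta(n^{1/3})$. For comparison, classical iterations that use transposes need
only polylogarithmically many (Proposition~\ref{prop:adjoint}).
Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\rule{0pt}{2.6ex}\textbf{Function} & \textbf{Equivariant networks} & \textbf{With transposes}\\
\hline
\rule{0pt}{2.6ex}Exponential, sine, cosine & $O(\sqrt{\log n})$ & $O(\sqrt{\log n})$\\
Sign, logarithm & $\Theta(n^{1/3})$ & $O(\log^2 n)$\\
Inverse & $\Theta(n^{1/3})$ & $O(\log n)$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Number of matrix products for the random matrices of
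Definition~\ref{def:random}, at any Frobenius error between $n^{-a}$ and
$0.77\sqrt n$, where $a>0$ is fixed.}
\label{tab:summary}
\end{table}

The trade-off has a simple explanation. A polynomial of depth $D$ that imitates a
non-holomorphic function must be enormous along a channel of width about $1/D$.
This channel contains about $n/D$ eigenvalues, and the polynomial needs a zero
exponentially close to most of them. A network with $m$ products has only about
$m^2$ coefficients with which to place these zeros.

\vspace{0.15cm}
\noindent\textbf{Organization.}
Section~\ref{sec:preliminaries} defines the networks and recalls facts about random
matrices. Section~\ref{sec:lower} proves the lower bound through a sampling
inequality. Section~\ref{sec:upper} gives the constructions.
Section~\ref{sec:conclusions} discusses limitations and open questions.

\section{Preliminaries}
\label{sec:preliminaries}

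We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms,
$B(z,t)$ for an open disc in $\C$, $\UD=B(0,1)$, and $\mu$ for the uniform
probability measure on $\UD$. An event holds \emph{with high probability} if its
probability tends to one as $n\to\infty$. We always take $n$ sufficiently large.

\vspace{0.15cm}
\noindent\textbf{Matrix Functions.}
Our matrices are almost surely diagonalizable. If
$A=X\operatorname{diag}(\lambda_i)X^{-1}$, then
$f(A)=X\operatorname{diag}(f(\lambda_i))X^{-1}$. We denote the spectrum by
$\Lambda$. The scalar sign is $\sign z=\sign(\Re z)$. Logarithms and square roots
are taken with $\arg z\in(-\pi,\pi]$, so they are also defined at negative
eigenvalues.

\vspace{0.15cm}
\noindent\textbf{Equivariant Networks.}
We count matrix products, and treat the computation of scalar coefficients as free.

\begin{definition}[Matrix Networks]
\label{def:network}
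A matrix network with $m$ products has features $Z_{-1}=I$, $Z_0=A$ and
\[
 Z_j=\Big(\sum_{i<j}a_{ji}Z_i\Big)\Big(\sum_{i<j}b_{ji}Z_i\Big),\qquad 1\le j\le m,
\]
and output $\sum_i c_iZ_i$, with complex scalar coefficients. Its depth is the
length of the longest chain of products in which each one uses the previous one.
In an \emph{equivariant network} the coefficients are arbitrary
similarity-invariant functions of $A$. In a \emph{network with transposes} the
coefficients are constants, but the sums may also contain the conjugate transposes
$Z_i^*$.
\end{definition}

Every similarity-equivariant polynomial map from tuples of matrices to matrices is
a noncommutative polynomial whose coefficients are polynomials in
traces~\cite{procesi}. Thus Definition~\ref{def:network} covers all equivariant
polynomial layers on matrix features. It also covers gates and normalizations that
multiply a feature by an invariant scalar. Separating real and imaginary parts turns
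a complex network into a real one with at most four times as many products.

For $m,D\ge1$, let $\PP(m,D)$ be the set of polynomials $p$ such that $p(A)$ is
computed by a matrix network with constant coefficients, at most $m$ products and
depth at most $D$. Their degree is at most $2^D$, and we may always assume
$D\le m$. On each input $A$, an equivariant network of this size outputs $p(A)$
for some $p\in\PP(m,D)$ that depends on $A$.

A polynomial of degree less than $s^2$ can be evaluated with $O(s)$ products and
depth $O(\log s)$~\cite{ps}. Indeed, compute $z^j$ and $z^{sj}$ for $j\le s$ by
doubling, and write the polynomial as $\sum_{j<s}z^{sj}q_j(z)$ with $\deg q_j<s$.

\vspace{0.15cm}
\noindent\textbf{Random Matrices.}
The following class includes Gaussian, truncated Gaussian and uniform entries.

\begin{definition}[Input Distribution]
\label{def:random}
Throughout, $A=G/\sqrt n$, where $G\in\R^{n\times n}$ has i.i.d.\ entries. Their
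law is fixed and has mean zero, variance one, subexponential tails and a density of
bounded variation.
\end{definition}

A shift by $t$ changes a density of variation $V$ by at most $V|t|$ in $L^1$.
Summing over the entries, we see that if $H$ is real and independent of $A$, then
the total variation distance between the laws satisfies
\begin{equation}
\label{eq:tv}
 d_{\mathrm{TV}}(A+H,A)=O(n^{-1/2})\qquad\text{whenever }\|H\|_F\le n^{-2}.
\end{equation}

\begin{lemma}[Regularity of the Spectrum]
\label{lem:regular}
There is a constant $C_0\ge1$ such that, with high probability:
\begin{description}
\item[(R1)] every disc of radius $t\ge n^{-2/5}$ contains at most $2nt^2$
eigenvalues, and at least $nt^2/2$ if it lies in $\UD$;
\item[(R2)] the eigenvalues are at mutual distance at least $n^{-C_0}$, and $X$ can
be chosen with $\|X\|\,\|X^{-1}\|\le n^{C_0}$;
\item[(R3)] every eigenvalue satisfies $n^{-C_0}\le|\Re\lambda|\le|\lambda|\le1+o(1)$.
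\end{description}
Moreover, the empirical distribution of $\Lambda$ converges weakly to $\mu$ in
probability.
\end{lemma}

\begin{proof}
The local circular law~\cite{byy,yin} concerns a fixed smooth bump function $\phi$,
rescaled to radius $n^{-s}$ with $0<s<1/2$ and centered at any point of a bounded
set. It states that $|\sum_\lambda\phi(\lambda)-n\int\phi\,d\mu|\le n^{\alpha}$
outside an event of probability $n^{-\beta}$, for any fixed $\alpha,\beta>0$. A
partition of unity at scale $n^{-9/20}$ gives (R1) and the weak convergence.

The polynomial bounds (R2) on the eigenvalue gap and the eigenvector condition
number are proved in~\cite{bgks} for real independent entries with bounded density;
see also~\cite{jss}. The bound on the spectral radius is from~\cite{baiyin}.
Finally, take $H=tI$ with $t$ uniform in $[-n^{-3},n^{-3}]$. For every fixed $A$, the
matrix $A+H$ has an eigenvalue with $|\Re\lambda|\le n^{-5}$ with probability at most
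$1/n$. Now apply~\eqref{eq:tv}.
\hfill$\square$
\end{proof}

Schur's inequality and (R2) give, for every function $g$ on $\Lambda$,
\begin{equation}
\label{eq:transfer}
 \Big(\sum_{\lambda\in\Lambda}|g(\lambda)|^2\Big)^{1/2}\le\|g(A)\|_F
 \le n^{C_0+1}\max_{\lambda\in\Lambda}|g(\lambda)|.
\end{equation}
If $f$ is holomorphic near the closed unit disc, then (R3) and~\eqref{eq:transfer}
show that a Taylor polynomial of degree $O(\log n)$ has error at most $n^{-a}$. It
needs $O(\sqrt{\log n})$ products. This proves the first row of
Table~\ref{tab:summary}.

\section{Theoretical Results: Lower Bound for Equivariant Networks}
\label{sec:lower}

The proof rests on three lemmas. The first is a bound on the volume of tubes due to
Basu and Lerario.

\begin{lemma}[Tubes around Algebraic Sets {\cite[Theorem 1.1]{bl}}]
\label{lem:tube}
Let $W\subset\R^N$ be the common zero set of finitely many polynomials of degree at
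most $d$, and let $\dim W\le N-q$. If $x$ is uniformly distributed in any Euclidean
ball of radius $\sigma$, then for all $\tau>0$,
\[
 \mathbb{P}\big(\dist(x,W)\le\tau\big)\le
 4\Big(\frac{4Nd\tau}{\sigma}\Big)^{q}\Big(1+\frac{(4d+1)\tau}{\sigma}\Big)^{N-q}.
\]
\end{lemma}

The second lemma says that where a polynomial is large and grows slowly, it can be
small at the eigenvalues only by having zeros exponentially close to them. It
reflects a familiar fact about perforated planar domains: many well-spread holes
are negligible only if they are exponentially small~\cite{rt}. The degree plays no
role.

\begin{lemma}[Zeros near Eigenvalues]
\label{lem:zeros}
Assume (R1) and (R2). Let $\delta=10^{-4}$, $\rho\ge n^{-1/3}$, $k=n\rho^2$ and
$B(z_0,4\rho)\subset\UD$. Suppose that a polynomial $p$ and a number $h>0$ satisfy
\[
 |p(z_0)|=e^{h},\qquad |p|\le e^{(1+\delta)h}\ \text{on }B(z_0,4\rho),\qquad
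 |p|\le1\ \text{on }\Lambda\cap B(z_0,\rho).
\]
Then at least $k/50$ non-real eigenvalues in $B(z_0,\rho)$ lie within distance
$e^{-k}$ of a zero of $p$.
\end{lemma}

\begin{proof}
Let $g$ be the Green function of $B(z_0,4\rho)$. By the Poisson--Jensen formula,
\[
 v(z):=(1+\delta)h-\log|p(z)|=v_0(z)+\sum_\zeta g(z,\zeta),
\]
where $v_0\ge0$ is harmonic and $\zeta$ runs over the zeros of $p$ in this disc,
with multiplicity. We have $v(z_0)=\delta h$.

Call a zero \emph{near} if $|\zeta-z_0|<2\rho$. A near zero has
$g(z_0,\zeta)>\log2$, so there are at most $2\delta h$ of them. The remaining terms
of $v$ sum to a nonnegative harmonic function on $B(z_0,2\rho)$, which is at most
$3\delta h$ on $B(z_0,\rho)$ by Harnack's inequality. For
$\lambda\in\Lambda\cap B(z_0,\rho)$ we have $v(\lambda)\ge h$, and for near zeros
\[
 g(\lambda,\zeta)=\log\frac{|16\rho^2-(\lambda-z_0)\overline{(\zeta-z_0)}|}
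 {4\rho|\lambda-\zeta|}\le\log\frac{5\rho}{|\lambda-\zeta|}.
\]
Therefore
\begin{equation}
\label{eq:near}
 \sum_{\zeta\text{ near}}\log\frac{5\rho}{|\lambda-\zeta|}\ge\frac h2 .
\end{equation}

Let $F$ be the set of eigenvalues in $B(z_0,\rho)$ at distance more than $e^{-k}$
from all zeros. Fix a near zero $\zeta$ and put $\nu(t)=|F\cap B(\zeta,t)|$. Then
$\nu(t)=0$ for $t\le e^{-k}$. By (R2), $\nu(t)\le1$ for $t\le n^{-C_0}/2$. By (R1),
$\nu(t)\le2n^{1/5}$ for $t\le n^{-2/5}$ and $\nu(t)\le2nt^2$ for larger $t$. Since
$k\ge n^{1/3}$,
\[
 \sum_{\lambda\in F}\log\frac{5\rho}{|\lambda-\zeta|}
 =\int_0^{5\rho}\nu(t)\frac{dt}{t}\le k+O(n^{1/5}\log n)+25k\le27k .
\]
Summing~\eqref{eq:near} over $F$ gives $|F|h/2\le2\delta h\cdot27k$, that is,
$|F|\le108\delta k$.

One of the discs $B(z_0\pm i\rho/2,\rho/4)$ misses the real axis. It contains at
least $k/32$ eigenvalues by (R1), and $k/32-108\delta k\ge k/50$.
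\hfill$\square$
\end{proof}

The third lemma limits the configurations of zeros that a small network can produce.
It combines the parameter count of~\cite{ps} with Vitushkin's method of counting
cubes; see~\cite{yc}.

\begin{lemma}[Covering the Configurations of Zeros]
\label{lem:cover}
Let $K\ge2(m+2)^2+4$ and $0<\eta<1$. Consider the tuples
$\zeta\in\overline{\UD}{}^K$ whose coordinates are all zeros of one nonzero
$p\in\PP(m,D)$. They can be covered by $(C\,8^D/\eta)^K$ cubes of side $\eta$ in
$\R^{2K}$, where $C$ is a universal constant.
\end{lemma}

\begin{proof}
Group the products of a network into at most $D$ levels according to their depth.
There are at most $2^m$ choices for the sizes of the levels. Fix one, and let each
product use all features of lower levels. We obtain a family $p_\theta(z)$ with
$\theta\in\C^S$ and $S\le(m+2)^2$. The total degree in $(\theta,z)$ at level $l$
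satisfies $d_l\le2(d_{l-1}+1)$ and $d_0=1$. Hence $p_\theta(z)$ has total degree
less than $3\cdot2^D$.

Let $V\subset\C^K=\R^{2K}$ be the set of $K$-tuples of zeros of nonzero members of
this family. It is semialgebraic, and each $\theta$ contributes finitely many tuples.
So its real dimension is at most $2S$. Also, $V$ is the projection of
\[
 \{(\theta,u,w,\zeta)\in\C^{S+2+K}:\ u\,p_\theta(w)=1,\
 p_\theta(\zeta_1)=\dots=p_\theta(\zeta_K)=0\},
\]
a real algebraic set in at most $3K$ real variables. A set defined by equations of
degree at most $d$ in $N$ real variables has at most $d(2d-1)^{N-1}$ connected
components~\cite{milnor}. Thus the intersection of $V$ with any real affine subspace
has at most $b=(6\cdot2^D)^{3K}$ components.

Take a grid of closed cubes of side $\eta$, and call the affine span of a face a
\emph{flat}. The projection of $V$ to any $2S+1$ real coordinates has measure zero.
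After a generic translation of the grid, $V$ therefore meets no flat of codimension
greater than $2S$.

For each cube that meets $V\cap\overline{\UD}{}^K$, choose a face of smallest
dimension that meets $V$; this may be the cube itself. The set $V$ misses the
relative boundary of this face. So the relative interior of the face contains an
entire component of the intersection of $V$ with its flat. At most
$4^K(5/\eta)^{2S}$ flats of codimension at most $2S$ meet $[-2,2]^{2K}$. Each contains
at most $b$ chosen faces, and each such face belongs to at most $2^{2S}$ cubes. The
number of cubes over all families is thus at most $2^m4^K(10/\eta)^{2S}b$. The claim
follows since $m\le K$ and $2S\le K$.
\hfill$\square$
\end{proof}

We can now prove the central estimate. It says that the $n$ eigenvalues control every
polynomial computed by a small network, although its degree can be exponential in
$n^{1/3}$.

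\begin{theorem}[Sampling Inequality]
\label{thm:sampling}
Let $A$ be as in Definition~\ref{def:random}. For every $r\in[1/2,1)$ there is $c>0$
such that, with high probability, every $p\in\PP(m,D)$ with $m^2D\le cn$ satisfies
\begin{align}
 \max_{|z|\le r}|p(z)|&\le e\max_{\lambda\in\Lambda\cap\UD}|p(\lambda)|,
 \label{eq:sup}\\
 \max_{|z|\le r}|p(z)|&\le\frac{250}{(1-r)^2}
 \Big(\frac1n\sum_{\lambda\in\Lambda\cap\UD}|p(\lambda)|^2\Big)^{1/2}.
 \label{eq:ltwo}
\end{align}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:regular}. For $D\le m$ with $m^2D\le cn$, set
\[
 J=10^5D,\qquad \rho=\frac{1-r}{8J},\qquad k=n\rho^2,\qquad
 K=\lfloor Dk\rfloor,\qquad\eta=e^{-k}.
\]
Then $k=c_1n/D^2$, where $c_1\in(0,1/2)$ depends only on $r$. In particular
$2K\le n$. Since $D^3\le m^2D\le cn$, we can choose $c\le1$ so small that
\begin{equation}
\label{eq:parameters}
 k\ge\max\{n^{1/3},10D\},\qquad K\ge2(m+2)^2+4 .
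\end{equation}

\noindent\textbf{Step 1: A violation places many zeros near eigenvalues.}
Suppose that $p\in\PP(m,D)$ violates~\eqref{eq:sup}. Put
$h(t)=\log\max_{|z|\le t}|p(z)|$, and scale $p$ so that $h(r)=1$. Then $|p|\le1$ on
$\Lambda\cap\UD$. Since $\deg p\le2^D$, the maximum principle applied outside the
disc of radius $r$ gives
\[
 h(1)\le1+2^D\log(1/r)\le e^{2D}.
\]
Let $t_j=r+8j\rho$ for $0\le j\le J$. The function $h$ is nondecreasing, so
$h(t_{j+1})>(1+\delta)h(t_j)$ holds for at most $2D/\log(1+\delta)\le J/2$ indices.

For each other $j<J$, let $z_j$ maximize $|p|$ on the circle $|z|=t_j+4\rho$. The
discs $B(z_j,4\rho)$ lie in disjoint annuli, and Lemma~\ref{lem:zeros} applies to each
with $h=h(t_j+4\rho)$. Hence at least $Jk/100\ge2K$ non-real eigenvalues lie within
$\eta$ of zeros of $p$, and these zeros lie in $\UD$. We can select $K$ of these
eigenvalues, $\lambda_1,\dots,\lambda_K$, on the same side of the real axis.

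\vspace{0.15cm}
\noindent\textbf{Step 2: The matrix is close to one of few varieties.}
In each cube of Lemma~\ref{lem:cover}, fix a point $w$ such that the $2K$ numbers
$w_i,\overline{w_i}$ are distinct. These choices do not depend on $A$. Let
\[
 W_w=\{M\in\R^{n\times n}:\ \det(w_iI-M)=0\text{ for }1\le i\le K\}.
\]
This set is defined by real equations of degree at most $n$.

We claim that $\dim W_w\le n^2-2K$. The monic complex polynomials of degree $n$ that
vanish at all $w_i,\overline{w_i}$ form an affine space of dimension $n-2K$. Each is
the characteristic polynomial of finitely many similarity classes, and each class has
complex dimension at most $n^2-n$. So $W_w$ consists of real points of a complex
variety of dimension at most $n^2-2K$, which proves the claim.

In the situation of Step~1, one of the points $w$ satisfies $|w_i-\lambda_i|\le3\eta$
for all $i$. Let $P_i$ be the spectral projector of $A$ for $\lambda_i$. It has rank
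one, so $\|P_i\|_F\le n^{C_0}$ by (R2). The projector for $\overline{\lambda_i}$ is
$\overline{P_i}$. Hence the real matrix
\[
 A+\sum_{i=1}^K\Big((w_i-\lambda_i)P_i+\overline{(w_i-\lambda_i)P_i}\Big)
\]
belongs to $W_w$. Its Frobenius distance from $A$ is at most $\tau=n^{C_0+2}\eta$.

\vspace{0.15cm}
\noindent\textbf{Step 3: This event is unlikely.}
Let $H$ be independent of $A$ and uniform in the Frobenius ball of radius $n^{-2}$.
Conditionally on $A$, Lemma~\ref{lem:tube} gives
\[
 \mathbb{P}\big(\dist(A+H,W_w)\le\tau\big)\le(n^{C_1}\eta)^{2K}
\]
for a constant $C_1$. The last factor in that lemma is at most $2$, because $\eta$ is
smaller than any power of $1/n$. By Lemma~\ref{lem:cover} and~\eqref{eq:parameters},
the sum of these probabilities over all $w$ is at most
\[
 \big(C\,8^Dn^{2C_1}e^{-k}\big)^K\le e^{-kK/2}\le e^{-n^{1/3}/2}.
\]
There are at most $n^2$ pairs $(m,D)$. So $A+H$ lies in the union of all the tubes
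with probability $o(1)$. This union is a deterministic set, and by~\eqref{eq:tv} the
same holds for $A$. Together with Steps~1 and~2, this proves~\eqref{eq:sup}.

\vspace{0.15cm}
\noindent\textbf{Step 4: From the maximum to the mean square.}
Decrease $c$ so that~\eqref{eq:sup} also holds for $r'=(1+r)/2$. Let $p\ne0$.
By~\eqref{eq:sup} we can scale $p$ so that
$\sum_{\lambda\in\Lambda\cap\UD}|p(\lambda)|^2=n$, and then $|p|\le e\sqrt n$ for
$|z|\le r'$.

Let $z_*$ maximize $(r'-|z|)^2|p(z)|$ on this disc, and put $s=r'-|z_*|$. Then
$|p|\le4|p(z_*)|$ on $B(z_*,s/2)$. By the Schwarz lemma, $|p|\ge|p(z_*)|/2$ on
$B(z_*,s/20)$. If $s/20\ge n^{-2/5}$, then (R1) gives $s^2|p(z_*)|^2\le3200$.
Otherwise $s^2|p(z_*)|\le400e\,n^{-3/10}$. In both cases $s^2|p(z_*)|\le60$. Hence
$|p(z)|\le60/(r'-r)^2$ for $|z|\le r$, which gives~\eqref{eq:ltwo}.
\hfill$\square$
\end{proof}

To state the main result, define the distance of $f$ from the holomorphic functions,
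\[
 d(f)=\inf\big\{\|f-g\|_{L^2(\mu)}:\ g\text{ holomorphic on }\UD\big\}\in[0,\infty].
\]
The holomorphic functions in $L^2(\mu)$ form a closed subspace. Hence $d(f)=0$ only
if $f$ agrees almost everywhere with a holomorphic function.

\begin{theorem}[Lower Bound for Equivariant Networks]
\label{thm:lower}
Let $A$ be as in Definition~\ref{def:random}. Let $f$ be a Borel function on
$\C\setminus\{0\}$ that is continuous almost everywhere in $\UD$, with $zf(z)$ bounded
there. For every $0<\epsilon<d(f)$ there is $c>0$ such that, with high probability,
\[
 \|p(A)-f(A)\|_F>\epsilon\sqrt n\qquad
 \text{for all }p\in\PP(m,D)\text{ with }m^2D\le cn .
\]
In particular, error $\epsilon\sqrt n$ requires $m>(cn)^{1/3}$ products, however the
coefficients depend on $A$. Moreover,
\[
 d(\sign)=\sqrt{1-4/\pi^2}>0.77,\qquad d(\log)=\sqrt{\pi^2/3-1},\qquad
 d(z^{-1})=\infty .
\]
\end{theorem}

\begin{proof}
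Fix $\epsilon<\epsilon'<d(f)$ and let $\Omega_r=\{1-r\le|z|\le r\}$.

\vspace{0.15cm}
\noindent\textbf{Step 1: Restriction to an annulus.}
There is $r\in(1/2,1)$ such that
\begin{equation}
\label{eq:annulus}
 \int_{\Omega_r}|g-f|^2\,d\mu>\epsilon'^2\qquad\text{for every polynomial }g.
\end{equation}
Otherwise, choose polynomials $g_j$ that violate this for radii $r_j\to1$. They are
locally bounded on $\UD\setminus\{0\}$ by the mean value inequality, and then on
$\UD$ by the maximum principle. By Montel's theorem a subsequence converges to a
holomorphic $g$. Fatou's lemma gives $\|f-g\|_{L^2(\mu)}\le\epsilon'$, a
contradiction.

\vspace{0.15cm}
\noindent\textbf{Step 2: An accurate small network is bounded.}
Suppose that $p\in\PP(m,D)$ has error at most $\epsilon\sqrt n$.
By~\eqref{eq:transfer},
\begin{equation}
\label{eq:rms}
 \frac1n\sum_{\lambda\in\Lambda}|p(\lambda)-f(\lambda)|^2\le\epsilon^2 .
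\end{equation}
Hence $n^{-1}\sum_{\lambda\in\Lambda\cap\UD}|\lambda p(\lambda)|^2\le
(\epsilon+\sup_{\UD}|zf(z)|)^2$. The polynomial $zp(z)$ belongs to $\PP(m+1,D+1)$,
and $(m+1)^2(D+1)\le8m^2D$. For small $c$ we can therefore apply~\eqref{eq:ltwo} to it
with radius $r'=(1+r)/2$. By the maximum principle, $|p|\le M$ for $|z|\le r'$, where
$M$ depends only on $f$ and $\epsilon$.

\vspace{0.15cm}
\noindent\textbf{Step 3: A bounded polynomial is not accurate.}
The polynomials bounded by $M$ on $|z|\le r'$ form a totally bounded subset of
$C(\Omega_r)$. For each such $g$, the function $|g-f|^2\mathbf 1_{\Omega_r}$ is bounded
and $\mu$-almost everywhere continuous. By Lemma~\ref{lem:regular}, its average over
$\Lambda$ converges in probability to its integral. A finite net shows that the
convergence is uniform in $g$. So, with high probability, \eqref{eq:annulus}
contradicts~\eqref{eq:rms}.

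\vspace{0.15cm}
\noindent\textbf{Step 4: The three distances.}
The functions $\sqrt{j+1}\,z^j$, $j\ge0$, form an orthonormal basis of the holomorphic
subspace of $L^2(\mu)$. We have $|\langle\sign,z^j\rangle|=4/(\pi j(j+2))$ for odd
$j$, and zero for even $j$. So the projection of $\sign$ has squared norm
\[
 \frac4{\pi^2}\sum_{j\text{ odd}}\Big(\frac1{j^2}-\frac1{(j+2)^2}\Big)=\frac4{\pi^2}.
\]
Similarly, $\langle\log,1\rangle=-1/2$ and $|\langle\log,z^j\rangle|=2/(j(j+2))$ for
$j\ge1$. The projection of $\log$ has squared norm $1/4+5/4$, while
$\|\log\|_{L^2(\mu)}^2=1/2+\pi^2/3$. Finally, $z^{-1}$ is orthogonal to all holomorphic
functions on every circle about the origin, and $\int|z|^{-2}d\mu=\infty$.
\hfill$\square$
\end{proof}

\section{Theoretical Results: Matching Constructions}
\label{sec:upper}

All three functions reduce to the inverse square root. For $\Re z\ne0$,
\begin{equation}
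\label{eq:identities}
 \frac1z=(z^{-1/2})^2,\qquad \sign z=z\,(iz)^{-1/2}(-iz)^{-1/2},\qquad
 \log z=2\log(z\cdot z^{-1/2}).
\end{equation}
We approximate $z^{-1/2}$ by moving a singularity along a path, as in the classical
proof of Runge's theorem. After each move we correct the approximation by one
Newton--Schulz step~\cite{higham}.

\begin{lemma}[Continuation along a Path]
\label{lem:path}
Let $E\subset\{|z|\le2\}$ be compact. Let $\gamma$ be a polygonal path that avoids $E$
and runs from a point $u_0$ with $\Re u_0=-8$ to $0$. Put
$L=\int_\gamma|du|/\dist(u,E)$. For $z\in E$, let $R(z)$ be the square root of $z$
obtained by continuing $(z-u)^{1/2}$ along $\gamma$ from its principal value at $u_0$.
For every $P\ge2$ there is a polynomial $w$, computed with $O(L+\log P)$ products,
such that $|w(z)R(z)-1|\le2^{-P}$ on $E$.
\end{lemma}

\begin{proof}
Choose $u_1,\dots,u_N=0$ on $\gamma$ so that the arc from $u_j$ to $u_{j+1}$ has length
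$\dist(u_j,E)/5$, except that the last arc may be shorter. Each full arc contributes
at least $1/6$ to $L$, so $N\le6L+1$. Put $u_j=0$ for $j>N$, and
\[
 w_0=(-u_0)^{-1/2},\qquad w_{j+1}=\tfrac12w_j\big(3-(z-u_{j+1})w_j^2\big).
\]
Each step uses three products. Fix $z\in E$ and let $y_j=w_j(z)(z-u_j)^{1/2}$, with
the continued branch. We claim that $|1-y_j^2|\le1/4$ and $\Re y_j>0$. This holds for
$j=0$, since $|z/u_0|\le1/4$.

Assume it for $j$. Along the next arc, $|(z-u)/(z-u_j)-1|\le1/5$. So
$y=w_j(z)(z-u_{j+1})^{1/2}$ satisfies $|\arg y|\le1/4$, and $s=1-y^2$ satisfies
$|s|\le\frac54\cdot\frac65-1=\frac12$. Now $y_{j+1}=y(1+s/2)$ has positive real part,
and
\[
 |1-y_{j+1}^2|=|s^2(3+s)/4|\le|s|^2\le1/4 .
\]
This proves the claim. For $j\ge N$ we get $|1-y_{j+1}^2|\le|1-y_j^2|^2$. Since
$|1-y_j|\le|1-y_j^2|$, a further $O(\log P)$ steps suffice.
\hfill$\square$
\end{proof}

\begin{lemma}[Logarithm on a Sector]
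\label{lem:log}
Let $\Sigma=\{z:|\arg z|\le3\pi/4,\ n^{-C_0}\le|z|\le2\}$ and fix $b>0$. There is a
polynomial $\ell$, computed with $O(\log^2n)$ products, such that
$|\ell-\log|\le n^{-b}$ on $\Sigma$. All network coefficients, and all intermediate
values on $\Sigma$, are at most $n^{O(1)}$ in modulus.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:path} with $E=\Sigma$, $\gamma=[-8,0]$ and $P=n$. Here
$L=O(\log n)$. The polynomial $q(z)=zw(z)$ maps $\Sigma$ into itself and satisfies
$\log q(z)=\frac12\log z+O(2^{-n})$. Its $t$-fold iterate $q_t$ therefore satisfies
$\log q_t(z)=2^{-t}\log z+O(2^{-n})$. For $t=\lceil(b+1)\log_2n\rceil$,
\[
 \ell(z):=2^t\big(q_t(z)-1\big)=\log z+O\big(2^{-t}\log^2n+2^{t-n}\big).
\]
The bound on the intermediate values follows from $|y_j|\le2$ in the previous proof.
\hfill$\square$
\end{proof}

A path through the spectrum is cheap only if we give up the eigenvalues close to it.
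We therefore use two paths that give up disjoint sets of eigenvalues. An
interpolating polynomial then selects a correct value at each of them.

\begin{theorem}[Optimal Equivariant Networks]
\label{thm:upper}
Let $A$ be as in Definition~\ref{def:random}, let $f$ be the sign, the logarithm or
the inverse, and fix $a>0$. There is $C>0$ such that the following holds with high
probability. For every integer $D$ with $C\log^2n\le D\le n^{1/3}$ there is
$p\in\PP(m,D)$, depending on $A$ only through $\Lambda$, with
\[
 m\le C\sqrt{n/D}\qquad\text{and}\qquad\|p(A)-f(A)\|_F\le n^{-a}.
\]
\end{theorem}

\begin{proof}
Assume (R1)--(R3). Let $1\le T\le n^{1/3}$ and $\Lambda'=\omega\Lambda$, where
$\omega\in\{1,i,-i\}$. We first approximate $z^{-1/2}$ on $\Lambda'$.

\vspace{0.15cm}
\noindent\textbf{Step 1: Two partial approximations.}
Define
\[
 E_+=\Lambda'\setminus\{-2/T<\Im z<0\},\qquad
 E_-=\Lambda'\setminus\{0\le\Im z<2/T\}.
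\]
Let $\gamma_\pm$ be the polygonal path with vertices $-8\mp i/T$, $(-1\mp i)/T$ and
$0$. For $u\in\gamma_\pm$,
\[
 \dist(u,E_\pm)\ge\max\{|\Im u|,\ n^{-C_0}-|u|\}.
\]
Hence $L=O(T+\log n)$ for both paths. For $z\in E_\pm$ and
$u\in\gamma_\pm\setminus\{0\}$, the number $z-u$ is never real. If $z$ is real, then
$z\in E_+$ only, and $z-u$ approaches $z$ from above. So in all cases the continued
root is $z^{1/2}$ with our convention for the argument. By Lemma~\ref{lem:path} with
$P=3n^2$, there are polynomials $w_\pm$ that approximate $z^{-1/2}$ on $E_\pm$ with
relative error $2^{-3n^2}$. They use $O(T+\log n)$ products.

\vspace{0.15cm}
\noindent\textbf{Step 2: Selection by interpolation.}
The set $\{|\Im z|<2/T,\ |z|\le2\}$ is covered by $O(T)$ discs of radius $4/T$. By
(R1) it contains $O(n/T)$ points of $\Lambda'$. Let $\chi$ be the Lagrange polynomial
that equals $1$ at those points with $\Im z\ge0$ and $0$ at those with $\Im z<0$. It
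can be evaluated with $O(\sqrt{n/T})$ products and depth $O(\log n)$. By (R2),
$|\chi|\le n(4n^{C_0})^n\le2^{n^2}$ on $\Lambda'$. Set
\[
 w=\chi w_++(1-\chi)w_- .
\]
At a point of $\Lambda'$ in the upper half of the strip, $w=w_+$ exactly, and the point
lies in $E_+$. In the lower half, $w=w_-$ and the point lies in $E_-$. Outside the strip
both $w_+$ and $w_-$ are accurate, and the relative error of $w$ is at most
$(|\chi|+|1-\chi|)2^{-3n^2}$. So $w$ approximates $z^{-1/2}$ on all of $\Lambda'$ with
relative error at most $2^{-n}$.

\vspace{0.15cm}
\noindent\textbf{Step 3: Network construction.}
Insert these approximations into~\eqref{eq:identities}. For the logarithm, note that
$zw(z)\in\Sigma$ for $z\in\Lambda$, and use Lemma~\ref{lem:log} with $b=a+C_0+2$.
By~\eqref{eq:transfer}, the Frobenius error is at most $n^{-a}$. The network has depth
$O(T+\log^2n)$ and uses $O(T+\log^2n+\sqrt{n/T})$ products. Take $T$ to be a small
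constant multiple of $D$, and note that $D\le\sqrt{n/D}$.
\hfill$\square$
\end{proof}

Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for
$D=\lfloor n^{1/3}\rfloor$ determines the optimal size.

\begin{corollary}[Optimal Number of Products]
\label{cor:optimal}
Let $A$ be as in Definition~\ref{def:random}, fix $a>0$, and let
$n^{-a}\le\epsilon_n\le0.77\sqrt n$. With high probability, the least number of
products with which an equivariant network approximates $\sign(A)$, $\log(A)$ or
$A^{-1}$ to Frobenius error $\epsilon_n$ is $\Theta(n^{1/3})$.
\end{corollary}

It remains to compare with networks that may transpose. Here the iterations are
classical~\cite{higham,panschreiber}, and we only check their cost on our inputs.

\begin{proposition}[Networks with Transposes]
\label{prop:adjoint}
Let $A$ be as in Definition~\ref{def:random} and fix $a>0$. There are networks with
transposes, with coefficients independent of $A$, that have Frobenius error at most
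$n^{-a}$ with high probability. They use $O(\log n)$ products for the inverse and
$O(\log^2n)$ for the sign and the logarithm.
\end{proposition}

\begin{proof}
Assume (R2) and (R3).

\vspace{0.15cm}
\noindent\textbf{Step 1: Inversion.}
Suppose that $\|Z\|,\|Z^{-1}\|\le\kappa=n^{O(1)}$. Put $Y_0=Z^*/\kappa^2$ and
$Y_{j+1}=Y_j(2I-ZY_j)$. Then $I-ZY_j=(I-ZZ^*/\kappa^2)^{2^j}$ has norm at most
$(1-\kappa^{-4})^{2^j}$. So $O(\log n)$ products give $Z^{-1}$ with error $2^{-n}$.
By~\eqref{eq:transfer} this applies to $Z=A$.

\vspace{0.15cm}
\noindent\textbf{Step 2: Square roots with exact inversions.}
Let $\varphi=n^{-C_0}/8$. Non-real eigenvalues have $|\Im\lambda|\ge n^{-C_0}/2$ by
(R2). Hence $\log\lambda=\log(e^{-i\varphi}\lambda)+i\varphi$ on $\Lambda$. For
$\omega\in\{i,-i,e^{-i\varphi}\}$, every $z\in\omega\Lambda$ satisfies
$|\arg z|\le\pi-\varphi$ and $n^{-C_0}\le|z|\le2$. Thus
$\xi=(1-z^{1/2})/(1+z^{1/2})$ has $|\xi|\le1-n^{-O(1)}$. Heron's iteration $x_0=1$,
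$x_{j+1}=(x_j+z/x_j)/2$ gives
\[
 x_j=z^{1/2}\,\frac{1+\xi^{2^j}}{1-\xi^{2^j}}.
\]
All $|x_j|^{\pm1}$ are at most $n^{O(1)}$. After $O(\log n)$ steps, $1/x_j$
approximates $z^{-1/2}$ with relative error $2^{-n}$. Using~\eqref{eq:identities},
Lemma~\ref{lem:log} and~\eqref{eq:transfer}, we obtain $\sign(A)$ and $\log(A)$ with
error $n^{-a}/2$ from $O(\log n)$ inversions and $O(\log^2n)$ products.

\vspace{0.15cm}
\noindent\textbf{Step 3: Inexact inversions.}
By~\eqref{eq:transfer}, all matrices in Step~2, including the inverses, have norm at
most $n^{O(1)}$. Replace each inversion by Step~1, with $\kappa$ equal to twice this
bound. As long as the errors are below $2^{-n/2}$, each operation multiplies them by
at most $n^{O(1)}$ and adds at most $2^{-n}$. By induction they never exceed
$2^{-n}n^{O(\log^2n)}$, which is negligible.
\hfill$\square$
\end{proof}

\begin{remark}
Attention supplies the transposition. Place the real and imaginary parts of the
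features side by side, and take the $n$ rows as tokens. The feature $I$ is then a
one-hot positional encoding. A linear attention head, without softmax, computes
$QK^TV$, where $Q$, $K$ and $V$ can be any linear combinations of features. It forms a
product when $K=I$ and a transpose when $Q=V=I$. So the networks of
Proposition~\ref{prop:adjoint} are linear transformers with $O(\log^2n)$ layers and
embedding dimension $O(n\log^2n)$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For the random matrices of Definition~\ref{def:random}, the five functions studied
in~\cite{pb} fall into two groups. Equivariant matrix networks approximate the
exponential, sine and cosine with very few products. For the sign and the logarithm, as
for the inverse, they need $\Theta(n^{1/3})$ products, even when the spectrum is given
to them. Networks with transposes are equivariant only under orthogonal similarities,
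and they need polylogarithmically many. For these targets, imposing the full symmetry on
every layer is therefore far more expensive than imposing part of it. The same lower
bound applies to any numerical method that uses only products and linear combinations
starting from $I$ and $A$, however its coefficients are tuned or learned.

The results have three limitations. They are asymptotic, and they do not explain the
experiments of~\cite{pb} in dimensions 3 and 5. The lower bound does not cover layers
that invert matrices, apply transcendental matrix functions or use tensors of higher
order. Finally, Theorem~\ref{thm:upper} does not count the work of computing its
coefficients. It shows that the lower bound is sharp, and it is not a practical
algorithm.

\subsubsection{Future Work.}
First, our lower bound concerns absolute Frobenius error. Since $\|f(A)\|_F$ can be much
larger than $\sqrt n$, it does not cover a fixed relative tolerance such as the one used
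in~\cite{pb}. That extension appears to need sharp estimates on eigenvectors. Second,
the proof uses the density of the entries, and the case of laws with atoms, such as
clipped or rounded Gaussians, is open. Third, we do not know whether $O(\log n)$ products
with transposes suffice for the sign function.

\end{document}
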